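# A Short Non-Asymptotic Analysis of Maximum Likelihood with One Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the probably approximately correct (PAC) bound of He and Zhang (2014) for maximum likelihood estimation (MLE) from a single relational network. We show that their theorem is false as printed, for every accuracy and for arbitrarily large networks. We then give a short, self-contained proof of their sample complexity bound, improved by more than a factor of the parameter dimension, under either of two repairs. The first asks for curvature on the ball in which the estimate is to lie, and allows every accuracy. The second keeps curvature at the true parameter only, reads finite distance dependence as independence, and allows every accuracy below an explicit threshold. The proof needs no case analysis of cliques, no union bound and no Taylor expansion of the likelihood.

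## 1 Introduction

A relational Markov network is often fitted to one observed graph, so the training examples are dependent cliques of that graph. Xiang and Neville (2011) studied the asymptotics of this problem. He and Zhang (2014, Theorem 4.1) stated a finite-sample guarantee. In the notation of Section 2, they assert the following under Assumptions 2.1–2.3: for all $\varepsilon>0$ and $0<\delta<1/2$, the MLE has $L_2$ error at most $\varepsilon$ with probability at least $1-\delta$ once

$$n>\frac{4r^2\phi_{max}^2}{\varepsilon^2\delta C_{min}^2}\left[\frac32\Big(\frac1m+1\Big)\binom d{m-1}d^{\lambda^*}+1\right].\tag{1}$$

Their argument, the only one we know for this bound, combines a six-case count of cliques, a union bound over coordinates and a third-order Taylor expansion.

The statement cannot be proved as it stands. The Taylor remainder does not have the sign claimed for it, and Section 4.3 gives counterexamples to the theorem itself. **Our main theorem therefore has an added hypothesis.** Its conclusion is stronger than the original one: $r^2$ becomes $r$, and the factor $\frac32(\frac1m+1)$ disappears.

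The closest other single-network results that we know are those of Schweinberger and Stewart (2020) and Stewart (2024). They treat random graphs made of independent blocks, and Stewart assumes curvature on a ball, as our first repair does. For i.i.d. samples, Bradley and Guestrin (2012) gave PAC bounds for conditional random fields. Kakade et al. (2010) extended curvature from the true parameter to a neighborhood by controlling moments or cumulants of all orders. The threshold in our second repair plays the role of their burn-in phase.

Our tools are classical. Locating the maximizer of a concave function from its behavior on a sphere is a standard device (see Hjort and Pollard, 1993). Lemma 4.2 uses the idea of Stein (1972) of removing a dependency neighborhood from a sum, which Raič (2007) and Liu and Zhang (2021) used for large and moderate deviations. The main counterexample uses the familiar pairwise independent parity bits; see Janson (1988) for failures of the central limit theorem under pairwise independence.

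## 2 Problem Formulation

### 2.1 Basic Setup

Let $G$ be a finite graph and let $C_G$ be a set of $n$ distinct cliques, each consisting of $m$ nodes. The attributes $x$ are fixed and the labels $y$ are random. A clique $c$ has a feature vector $\phi_c=\phi(x_c,y_c)\in\mathbb R^r$ with entries $\phi_{c,j}$. Put $S=\sum_{c\in C_G}\phi_c$. The model and its normalized log-likelihood are

$$p_\theta(y|x)=\frac{e^{\langle\theta,S\rangle}}{Z(\theta)},\qquad \ell(\theta)=\frac{\langle\theta,S\rangle-\log Z(\theta)}n,$$

where $Z(\theta)=\int e^{\langle\theta,S\rangle}dy$. We observe one sample from $p_{\theta^*}$. Probabilities and moments refer to $p_{\theta^*}$ unless marked otherwise, and $\|\cdot\|$ is the $L_2$ norm.

The MLE $\hat\theta_n$ maximizes $\ell$ over a closed convex set $\Theta$ containing $\theta^*$. He and Zhang take $\Theta=\mathbb R^r$.

For bounded features, $Z$ is finite and smooth on $\mathbb R^r$. With $\mu(\theta)=\frac1n\mathbb E_\theta S$ and $H(\theta)=\frac1n\mathrm{Cov}_\theta(S)$, differentiation gives

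$$\nabla\ell(\theta)=\frac Sn-\mu(\theta),\qquad -\nabla^2\ell(\theta)=\nabla\mu(\theta)=H(\theta).\tag{2}$$

Thus $H(\theta)$ is the matrix written $\mathrm{var}_\theta[\phi|x]$ in Eq. (2) of He and Zhang.

### 2.2 Definitions and Assumptions

**Definition 2.1 (Distances and Neighborhoods).** Let $\psi(v,v')$ be the graph distance between nodes, and let $\psi(c,c')=\max_{v\in c,\,v'\in c'}\psi(v,v')$. For the constant $\lambda^*>0$ of Assumption 2.2, put

$$N(c)=\{c\}\cup\{c'\in C_G:\psi(c,c')\le\lambda^*\}.$$

The following three assumptions are those of He and Zhang.

**Assumption 2.1 (Bounded Features).** We have $|\phi_{c,j}|\le\phi_{max}$ for all $c$ and $j$, and every node has degree at most $d$, where $d\ge1$.

**Assumption 2.2 (Finite Distance Dependence).** For each $j$, the variables $\phi_{c,j}$ and $\phi_{c',j}$ are uncorrelated whenever $\psi(c,c')>\lambda^*$.

**Assumption 2.3 (Minimal Curvature).** The least eigenvalue of $H(\theta^*)$ is at least $C_{min}>0$.

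By Assumption 2.3, no $\langle u,S\rangle$ with $u\ne0$ is almost surely constant. All the $p_\theta$ have the same null sets, so $H$ is positive definite everywhere and $\ell$ is strictly concave.

We use two constants, neither of which depends on $n$:

$$D=\binom d{m-1}d^{\lambda^*}+1,\qquad \varepsilon_0=\frac{C_{min}}{144\,r^{3/2}D^2\phi_{max}^3}.$$

For a given accuracy $\varepsilon>0$, **either one** of the following conditions repairs the theorem.

**Condition A (Curvature on the Ball).** The least eigenvalue of $H(\theta)$ is at least $C_{min}/2$ for all $\theta\in\Theta$ with $\|\theta-\theta^*\|\le\varepsilon$.

**Condition B (Finite Distance Independence).** We have $\varepsilon\le\varepsilon_0$. Moreover, for all cliques $c,c'$, possibly equal, the pair $(\phi_c,\phi_{c'})$ is independent of the family $\{\phi_{c''}:c''\notin N(c)\cup N(c')\}$.

Condition A holds for every $\varepsilon$ if Assumption 2.3 is imposed on each candidate value in $\Theta$ of the unknown parameter. Condition B formalizes He and Zhang's own explanation of Assumption 2.2, which describes distant cliques as independent.

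### 2.3 The Road Map

A direct count shows that $|N(c)|\le D$. This bounds the second moment of $\nabla\ell(\theta^*)$, so with high probability the slope of $\ell$ at $\theta^*$ is below $C_{min}\varepsilon/2$ in every direction. Under either condition, the slope drops by at least $C_{min}\varepsilon/2$ over a distance $\varepsilon$. Concavity then keeps the maximizer within distance $\varepsilon$ of $\theta^*$.

## 3 Combinatorial Analysis of Dependent Cliques

The plainest count already gives a smaller constant than the bracket in (1).

**Lemma 3.1 (Dependent Cliques Bound).** *For every $c\in C_G$, we have $|N(c)|\le D$.*

**Proof**

Fix $v\in c$ and put $k=\lfloor\lambda^*\rfloor$. Each clique of $N(c)\setminus\{c\}$ contains a node outside $c$, and the distance of that node from $v$ lies between $1$ and $k$. The number of such nodes is at most $d\sum_{i=0}^{k-1}(d-1)^i\le d^k$, as one sees for $k\ge1$ by expanding $d^{k-1}=((d-1)+1)^{k-1}$. Each node lies in at most $\binom d{m-1}$ cliques. □

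## 4 PAC Analysis of MLE

### 4.1 Convergence Rates of Gradients

The first lemma bounds the gradient at $\theta^*$ and uses only the original assumptions.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, we have $H(\theta^*)_{jj}\le D\phi_{max}^2$ for all $j$, and*

$$\mathbb E\|\nabla\ell(\theta^*)\|^2\le\frac{rD\phi_{max}^2}{n}.$$

**Proof**

By Assumption 2.2 and Lemma 3.1,

$$\mathrm{Var}(S_j)=\sum_c\sum_{c'\in N(c)}\mathrm{Cov}(\phi_{c,j},\phi_{c',j})\le nD\phi_{max}^2.$$

Since $\nabla\ell(\theta^*)=(S-\mathbb ES)/n$, summing over $j$ gives the second claim. □

The second lemma bounds the drop of the slope. It is needed only for Condition B.

**Lemma 4.2.** *Under Assumptions 2.1–2.3 and Condition B, every unit vector $u$ satisfies*

$$\langle u,\mu(\theta^*+\varepsilon u)-\mu(\theta^*)\rangle\ge\frac{C_{min}\varepsilon}2.\tag{3}$$

**Proof**

Put $X_c=\langle u,\phi_c-\mathbb E\phi_c\rangle$, $X=\sum_cX_c$ and $b=2\sqrt r\,\phi_{max}$. Then $|X_c|\le b$ and $\varepsilon\le\varepsilon_0=C_{min}/(18D^2b^3)$. Lemma 4.1 gives $C_{min}\le Db^2$, so $2\varepsilon Db\le1$.

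Expectation under $\theta^*+\varepsilon u$ is $\tilde{\mathbb E}W=\mathbb E[We^{\varepsilon X}]/\mathbb Ee^{\varepsilon X}$, and the left side of (3) is $\tilde{\mathbb E}X/n$. Suppose that, under $p_{\theta^*}$, a bounded variable $W$ has mean zero and is independent of $X-Y$, where $Y$ is bounded. Then $\tilde{\mathbb E}[We^{-\varepsilon Y}]=0$, that is,

$$\tilde{\mathbb E}W=\tilde{\mathbb E}\big[W(1-e^{-\varepsilon Y})\big].\tag{4}$$

We apply (4) twice. First take $W=X_c$ and $Y=\sum_{c'\in N(c)}X_{c'}$, so that $|Y|\le Db$. Since $|1-e^{-s}-s|\le s^2$ for $|s|\le1$,

$$\tilde{\mathbb E}X_c\ge\varepsilon\sum_{c'\in N(c)}\tilde{\mathbb E}[X_cX_{c'}]-\varepsilon^2D^2b^3.$$

Next take $W=X_cX_{c'}-\mathbb E[X_cX_{c'}]$ and $Y=\sum_{c''\in N(c)\cup N(c')}X_{c''}$, so that $|W|\le2b^2$ and $|Y|\le2Db$. Since $|1-e^{-s}|\le2|s|$ for $|s|\le1$,

$$\tilde{\mathbb E}[X_cX_{c'}]\ge\mathbb E[X_cX_{c'}]-8\varepsilon Db^3.$$

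By independence, $\sum_c\sum_{c'\in N(c)}\mathbb E[X_cX_{c'}]=\mathrm{Var}(X)$, which is at least $nC_{min}$. Combining the two estimates and summing over $c$ gives

$$\tilde{\mathbb E}X/n\ge\varepsilon C_{min}-9\varepsilon^2D^2b^3\ge\varepsilon C_{min}/2.\qquad\square$$

### 4.2 Sample Complexity Bounds

**Theorem 4.1 (MLE Sample Complexity).** *Let $\varepsilon>0$ and $0<\delta<1$. Suppose that Assumptions 2.1–2.3 hold, together with Condition A or Condition B. If*

$$n\ge\frac{4r\phi_{max}^2}{\varepsilon^2\delta C_{min}^2}\left[\binom d{m-1}d^{\lambda^*}+1\right],\tag{5}$$

*and in particular if (1) holds, then with probability at least $1-\delta$ the MLE exists, is unique and satisfies $\|\hat\theta_n-\theta^*\|\le\varepsilon$.*

**Proof**

Inequality (3) holds for every unit vector $u$ with $\theta^*+\varepsilon u\in\Theta$. Under Condition A this is because its left side equals $\int_0^\varepsilon u^TH(\theta^*+tu)u\,dt$. Under Condition B it is Lemma 4.2.

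By Markov's inequality, Lemma 4.1 and (5), we have $\|\nabla\ell(\theta^*)\|<C_{min}\varepsilon/2$ with probability at least $1-\delta$. On this event, (2) and (3) give, for all such $u$ at once,

$$\langle u,\nabla\ell(\theta^*+\varepsilon u)\rangle\le\|\nabla\ell(\theta^*)\|-\frac{C_{min}\varepsilon}2<0.$$

Any point of $\Theta$ outside the ball $\|\theta-\theta^*\|\le\varepsilon$ has the form $\theta^*+tu$ with such a $u$ and $t>\varepsilon$. By concavity, $\ell(\theta^*+tu)<\ell(\theta^*+\varepsilon u)$. Hence the maximizer of $\ell$ over the compact intersection of $\Theta$ with the ball is its maximizer over $\Theta$. It is unique by strict concavity. □

### 4.3 Discussions on Sample Complexity Bounds

We now show that some added hypothesis is unavoidable. In this subsection $\Theta=\mathbb R^r$.

Inequality (8) of He and Zhang asserts that the third-order Taylor remainder of $\ell(\hat\theta_n)$ around $\theta^*$ is nonpositive. For independent labels in $\{0,1\}$ with $\phi_c=y_c$, we have $\ell'''=-\mu(1-\mu)(1-2\mu)$, which is negative for $\theta<0$. The remainder is therefore positive whenever $\hat\theta_n<\theta^*<0$.

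No other argument can close this gap. The next result shows that no sample size depending only on the quantities in (1) is sufficient.

**Proposition 4.1.** *Let $\varepsilon>0$ and $n=2^k-1$ with $k\ge2$. There is a model with $n$ cliques and finite label sets that satisfies Assumptions 2.1–2.3 with*

$$r=m=d=\lambda^*=\phi_{max}=2,\qquad C_{min}=1/4,$$

*and in which, with probability at least $1-1/n$, no maximizer of $\ell$ lies within distance $\varepsilon$ of $\theta^*$.*

**Proof**

Take the path on nodes $0,\dots,n$ with cliques $c_i=\{i-1,i\}$. Let $x_0=0$, and let $x_1,\dots,x_n$ list the nonzero vectors of $\mathbb F_2^k$. For a large integer $M$, the labels are $y_i=(a_i,z_i)\in\mathbb F_2^k\times\mathbb Z_{M+1}$, with counting measure. Set

$$\phi_{c_i,1}=(-1)^{x_i\cdot a_i},\qquad \phi_{c_i,2}=\mathbf 1\{a_i=a_{i-1}\}+\mathbf 1\{z_i=z_{i-1}\},\qquad\theta^*=(0,\log M).$$

We first check the assumptions. Under $p_{\theta^*}$, the vector $a_0$ and all the increments $a_i-a_{i-1}$ and $z_i-z_{i-1}$ are independent, and $a_0$ is uniform. Also

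$$\mathbb P[a_i=a_{i-1}]=\frac M{M+n},\qquad\mathbb P[z_i=z_{i-1}]=\frac12.$$

So the $\phi_{c_i,2}$ are independent, each with variance at least $1/4$. Given the increments, $\phi_{c_i,1}=\pm(-1)^{x_i\cdot a_0}$ with fixed signs, and these variables have mean zero and are orthonormal. They are therefore uncorrelated with each other and with every $\phi_{c_j,2}$. This proves Assumption 2.2 and shows that $H(\theta^*)$ is diagonal with entries at least $1/4$. Assumption 2.1 is clear.

Let $E$ be the event that $a_0=\dots=a_n\ne0$. On $E$ we have $S_1=\sum_{x\ne0}(-1)^{x\cdot a_0}=-1$. As $M\to\infty$, $\mathbb P[E]\to n/(n+1)>1-1/n$.

Now let $\|\theta-\theta^*\|\le\varepsilon$, so that $|\theta_1|\le\varepsilon$ and $\theta_2\ge\log M-\varepsilon$. Under $p_\theta$, the sequence $(a_0,\dots,a_n)$ has probability proportional to

$$\exp\big(\theta_1S_1-\theta_2\,\#\{i:a_i\ne a_{i-1}\}\big),$$

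on a finite set that does not depend on $M$. As $M\to\infty$, the mass of the nonconstant sequences tends to zero uniformly in $\theta$. One constant sequence has $S_1=n$, and the other $n$ have $S_1=-1$. Hence, uniformly on the ball,

$$\mathbb E_\theta S_1+1=\frac{n+1}{1+ne^{-(n+1)\theta_1}}+o(1)\ge e^{-(n+1)\varepsilon}+o(1).$$

For large $M$ it follows that, on $E$, the derivative $\partial\ell/\partial\theta_1=(-1-\mathbb E_\theta S_1)/n$ is negative throughout the ball. The ball then contains no maximizer. □

For any $\varepsilon>0$ and $0<\delta<1/2$, a large $k$ gives a model that satisfies (1) and violates the asserted conclusion. In particular, independence in Condition B cannot be weakened to zero correlation.

Nor can Condition B do without an upper limit on $\varepsilon$. Take a single node with $y\in[-1,1]$, Lebesgue measure, $\phi=y$ and $\theta^*=0$. Independence is trivial, and the assumptions hold with $n=r=m=d=\lambda^*=\phi_{max}=1$ and $C_{min}=1/3$. The MLE solves $\coth\theta-1/\theta=y$, so

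$$\mathbb P\big[|\hat\theta_n|>\varepsilon\big]=1-\coth\varepsilon+1/\varepsilon.$$

For $\varepsilon=1000$ this exceeds $\delta=1/2000$, although the right side of (1) is $144/500<1$. Under independence, an accuracy $\varepsilon>\varepsilon_0$ is still guaranteed by using $\varepsilon_0$ in (5).

### 4.4 Consistency of MLE

**Theorem 4.2 (MLE Consistency).** *Consider networks with $n\to\infty$ that satisfy Assumptions 2.1–2.3 with common constants. Suppose that each satisfies Condition A or Condition B for a common $\varepsilon>0$. Then $\|\hat\theta_n-\theta^*\|\to0$ in probability.*

**Proof**

Both conditions persist when $\varepsilon$ is decreased. For each fixed accuracy and each $\delta$, inequality (5) holds for all large $n$, so Theorem 4.1 applies. □

In Proposition 4.1 the parameter and the label sets vary with $n$, as a non-asymptotic statement permits. That example does not decide whether Assumptions 2.1–2.3 alone give consistency for one fixed template and parameter.

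## 5 Concluding Remarks

The bound of He and Zhang follows, with a better dependence on the dimension, from a direct count of cliques, Markov's inequality and concavity, once the slope of the likelihood drops as in (3). Their assumptions alone do not force this drop, and their theorem fails without it. Curvature on a ball supplies it by integration. Independence of distant cliques supplies it, for small $\varepsilon$, by two applications of identity (4).
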